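# Second neighbors alone sustain cooperation on the square lattice under win-stay-lose-shift with dynamic aspirations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defector who earns nothing becomes dissatisfied as soon as a neighbor earns something. Amaral, Wardil, Perc and da Silva proposed that this effect, which passes cooperation to second neighbors, explains why cooperation persists when players aspire to the mean payoff of their neighbors. Their stochastic rule, however, also creates cooperators spontaneously. Here we prove that the second-neighbor effect suffices on its own, for every temptation $T>0$ and every sucker's payoff $S$. Without noise, a single cooperator on the infinite square lattice founds a population that survives forever with probability at least $2/3$. On a large periodic square lattice of $N$ sites, with probability at least $2/3$, cooperators come to hold a positive fraction of the sites for a time exponential in $N$. Both results allow arbitrary extra links, provided degrees stay bounded. It follows that large lattices keep a basal level of cooperation, uniformly in the noise, when a small tolerance suppresses spontaneous switching. We also give limits. For $S\le0$ the survival probability on the plain lattice is at most $8/9$, and for $T>1$, $S\le 0$ a small tolerance destroys the basal level on the ring as the noise vanishes.

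## I. Introduction

In the prisoner's dilemma, defection pays better whatever the partner does. Cooperators who spread by imitation can nevertheless survive on a lattice by forming clusters [1]. Win-stay-lose-shift players do not imitate. They keep a strategy while its payoff meets an aspiration, and drop it otherwise [2].

Aspirations that follow the population average can support cooperation in unstructured populations [3,4]. On networks, analytical results mostly concern aspirations fixed in advance, under weak selection [5,6], or the pairwise Pavlov rule [7].

Amaral *et al.* [8] let each player aspire to the mean payoff of its neighbors. Their simulations and master equation give a cooperator fraction of about $0.2$ or more throughout the $T$–$S$ diagram. They explain this with a deterministic version of the rule. The neighbors of an isolated cooperator profit from it, so its second neighbors fall below their aspirations and switch to cooperation.

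This picture describes one step, and the simulations do not test whether such steps can sustain a population. Under the stochastic rule, a defector in a sea of defectors switches with probability $1/2$ however weak the noise is. That alone forces a positive cooperator fraction on every network of bounded degree, as Eq. (3) shows. In the deterministic version full defection is absorbing, and to our knowledge survival has not been proved.

Our objective is to prove it, and to find where it fails. One special case is close to known work. For $S\le0$, cooperators that start on one sublattice stay there and form a threshold contact process with parameter one, a model studied by Cox and Durrett [9] and Liggett [10]. In general the dynamics is not monotone, since cooperators can prevent births next to them. There is also no large parameter, since births and deaths occur at the same rate.

We use the fact that prevented births are only displaced: every path leading far away from the cooperators passes a site where a birth is possible. This yields a comparison with the ordinary contact process. The next section defines the model. We then state the results and prove them in order.

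## II. Mathematical model

### A. Update rules

Players occupy the sites of a network with degrees at most $\Delta$. A cooperator (C) receives $1$ from a cooperator and $S$ from a defector (D). A defector receives $T$ from a cooperator and $0$ from a defector. Let $u_i$ be the total payoff of player $i$, and $\bar u_i$ the mean of the total payoffs of its neighbors. Each player revises at rate one, and $A_t$ is the set of cooperators at time $t$.

Under the **noiseless rule**, which is the deterministic version in [8], a revising player switches exactly when $u_i<\bar u_i$. Under the **stochastic rule** it switches with probability

$$
\frac{1}{1+e^{-(\bar u_i-u_i-\theta)/k}}, \tag{1}
$$

where $k>0$ is the noise and $\theta\ge0$ is a tolerance. The model of [8] has $\theta=0$. On a finite network the stochastic rule has a unique stationary law, and we write $\rho$ for its mean cooperator fraction.

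A *periodic network* is the $n\times n$ periodic square lattice, with $N=n^2$ sites, together with any extra links that keep the degrees at most $\Delta$. Examples are the triangular lattice, the Moore lattice, and small worlds made by adding shortcuts. Rows and columns refer to the underlying lattice. Distances are measured in the whole network.

### B. Covered and exposed sites

Call a site *covered* if its distance from $A_t$ is at most one, and *exposed* if that distance is exactly two. Let $T>0$. An uncovered player and all its neighbors defect, so for every $S$,

$$
u_i=0,\qquad \bar u_i\ge T/\Delta\ \text{ if $i$ is exposed},\qquad \bar u_i=0\ \text{ otherwise}. \tag{2}
$$

Under rule (1), every uncovered site therefore switches at rate at least $a=1/(1+e^{\theta/k})$. Balancing births and deaths gives $\rho\ge a[1-(\Delta+1)\rho]$, that is,

$$
\rho\ge\frac{a}{1+(\Delta+1)a}. \tag{3}
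$$

For $\theta=0$ the bound is $1/(\Delta+3)$. For $\theta>0$ it vanishes as $k\to0$.

Distance from $A_t$ changes by at most one along a link. This gives the **crossing principle**: a connected set that comes within distance two of $A_t$, and is not entirely covered, contains an exposed site.

For a set $U$, let $B(U)$ be the sites within distance two of $U$. For a single site this set has at most $\chi=\Delta^2+1$ elements. Let $0\le\eta\le1/2$. A process of configurations on $B(U)$ is *$\eta$-admissible on $U$* if

- sites switch one at a time, each at rate at most one, and
- every exposed site of $U$ switches at rate at least $1-\eta$.

The rates may otherwise depend on time and on the past in any way, including through sites outside $B(U)$. By Eq. (2), the noiseless rule is $0$-admissible on every set.

We use the standard construction in which disjoint classes of switches are driven by independent Poisson clocks. A class of total rate at most $b$ occurs only when its rate-$b$ clock rings. A class occurs at every ring of its rate-$b$ clock for as long as its total rate is at least $b$.

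## III. Results and discussion

**Theorem 1 (invasion).** *Use the noiseless rule with $T>0$ and any $S$, on a network of bounded degree that contains the infinite square lattice as a subgraph. If $A_0$ is finite and contains a site of that lattice, then $A_t\neq\emptyset$ for all $t$ with probability at least $2/3$. With the honeycomb lattice in place of the square lattice, the probability is at least $3/8$.*

**Theorem 2 (persistence).** *For each $\Delta$ there are $c,C_0,\eta>0$ such that the following holds on every periodic network with $N\ge C_0$, from every $A_0\ne\emptyset$. Under the noiseless rule with $T>0$ and any $S$, with probability at least $2/3$,*

$$
|A_t|\ge cN\quad\text{for all } t\in[C_0N,\;e^{cN}]. \tag{4}
$$

*For any process that is $\eta$-admissible on the whole network, (4) holds with probability at least $c$.*

**Theorem 3 (basal level).** *For each $\Delta$ there are $\rho_0,C_1>0$ such that the stochastic rule on a periodic network has $\rho\ge\rho_0$ for all $T>0$, all $S$, all $k>0$ and all $0\le\theta\le T/(2\Delta)$, provided $N\ge C_1(1+\theta/k)$.*

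**Theorem 4 (limits).**

*(a) Start the noiseless rule from one cooperator, with $T>0\ge S$. On the plain square lattice the survival probability is at most $8/9$. On its periodic version with even $n$, the mean extinction time is at most $e^N$. On the infinite line, extinction is certain. If instead $T=0>S$, extinction is certain on the square lattice too.*

*(b) On the ring of $N$ sites, let $T>1$, $S\le0$ and $0<\theta<(T-1)/2$. Then the stochastic rule has $\lim_{k\to0}\limsup_{N\to\infty}\rho=0$.*

### A. Comparison with the contact process

In the contact process on $\mathbb Z$, infected sites recover at rate $r$ and infect each neighbor at rate $p$. Put $\lambda=p/r$. We use the following known facts, for which [11] is a general reference.

- **(C1)** The critical value satisfies $1<\lambda_c<2$ [11,12]. For $\lambda<\lambda_c$, finite infections die out, and the density tends to zero from any initial state.
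- **(C2)** For $\lambda\ge2$, the survival probability from one site is at least $\frac12+\sqrt{\frac14-\frac1{2\lambda}}$ [13].
- **(C3)** For $\lambda>\lambda_c$, the survival probability tends to one as the number of initially infected sites grows, uniformly in their positions.
- **(C4)** For $\lambda>\lambda_c$, the edges of a surviving infection started from one site have asymptotic speeds $\pm v$, with $v>0$. Between its edges it coincides with the process started from all sites. The latter dominates an ergodic measure of positive density at all times.

We introduce two auxiliary processes $Z=(Z_j)$, labeled $\beta=4$ and $\beta=2$, with $j$ in an interval of $\mathbb Z$. Site $j$ is *on* if $Z_j\ge1$ and *off* if $Z_j=0$. An off site jumps to $1$ at a rate equal to its number of on neighbors. An on site jumps from $z$ to $z-1$ at rate $z$, and to $z+1$ at rate $b_z$, where

$$
\beta=4:\ \ b_1=\tfrac{119}{30},\ b_2=0;\qquad\quad
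\beta=2:\ \ b_1=2,\ b_2=\tfrac{59}{30},\ b_3=0 .
$$

We always start $Z$ with values in $\{0,1\}$. The rates are chosen to keep the calculation below rational. Comparing a process that has hidden states with an ordinary contact process is in the spirit of Broman [14].

**Lemma 1.**

*(a) Let $Q_j$ be disjoint sets of sites, called blocks, and let $\nu_j=|A_t\cap Q_j|$. Call $Q_j$ occupied if $\nu_j\ge1$. Suppose that each cooperator switches at rate at most one. Suppose also that, until a stopping time $\sigma$, the birth rate in an occupied block is at least $\beta$, and the birth rate in an empty block $Q_j$ is at least the number of occupied blocks among $Q_{j\pm1}$. If $Z\le\nu$ initially, there is a coupling with $Z\le\nu$ until $\sigma$.*

*(b) The set of on sites dominates a contact process with $r=3/10$, in which the initially on sites are infected independently with probability $p$. Here $p=17/20$ for $\beta=4$, and $p=3/5$ for $\beta=2$.*

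*(c) On $\mathbb Z$, starting from one on site, $Z$ survives with probability greater than $0.684$ for $\beta=4$, and greater than $3/8$ for $\beta=2$.*

*Proof.* (a) The order can only be broken at a site where $Z_j=\nu_j$. There $\nu_j$ falls no faster than $Z_j$ and rises at least as fast, so the jumps can be paired to preserve the order.

(b) Once a site turns on, it stays on for a duration independent of everything else. The law of the on/off process is therefore determined by the law of this duration. The Laplace transform $\varphi_z$ of the passage time from $z$ to $z-1$ satisfies $\varphi_z=z/[s+z+b_z(1-\varphi_{z+1})]$. Writing $g(s)=(s+\frac3{10})(s+\frac{20}3)$, we find

$$
\varphi_1=\frac{s+2}{g(s)}\quad(\beta=4),\qquad
\varphi_1=\frac1{s+3}\Big(1+\frac4{g(s)}\Big)\quad(\beta=2). \tag{5}
$$

We now realize the same duration in another way. A site that turns on is declared *strong* with probability $\alpha_0$, and *weak of type $i$* with probability $\alpha_i$. A strong site turns off at rate $r$. A weak site becomes strong at rate $2p$ and turns off at rate $\mu_i-2p$. The parameters are:

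| $\beta$ | $p$ | $\alpha_0$ | weak types $(\alpha_i,\mu_i)$ |
|---|---|---|---|
| 4 | 17/20 | 17/20 | (3/20, 20/3) |
| 2 | 3/5 | 284/465 | (59/165, 3) and (54/1705, 20/3) |

This duration has Laplace transform

$$
\frac{\alpha_0r}{s+r}+\sum_i\frac{\alpha_i}{s+\mu_i}\Big(\mu_i-2p+\frac{2pr}{s+r}\Big). \tag{6}
$$

For $\beta=4$, both (5) and (6) have residue $140/191$ at $s=-20/3$. For $\beta=2$, both have residue $59/99$ at $s=-3$ and residue $360/2101$ at $s=-20/3$. In each case their difference is thus a multiple of $1/(s+r)$. It vanishes at $s=0$, so it is zero.

In the new description, an off site becomes strong at rate $\alpha_0\ge p$ per on neighbor, and a weak site becomes strong at rate $2p$. Every site that is not strong therefore becomes strong at rate at least $p$ per strong neighbor. Hence the strong sites dominate the stated contact process.

(c) The initial site becomes strong before it turns off with probability $\alpha_0+\sum_i2p\alpha_i/\mu_i$. This equals $0.88825$ for $\beta=4$ and exceeds $0.75$ for $\beta=2$. From that moment we apply (C2) with $\lambda=17/6$ and $\lambda=2$, which gives survival probabilities of at least $0.771$ and $1/2$, respectively. ∎

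### B. Invasion by a single cooperator

*Proof of Theorem 1.* By Eq. (2), only sites of $B(A_t)$ can switch. The total rate is at most $\chi|A_t|$, so $A_t$ stays finite. Consequently, if a doubly infinite path meets $B(A_t)$, its first and last sites in $B(A_t)$ are exposed.

On the square lattice, let $Q_j$ consist of columns $2j$ and $2j+1$. If $Q_j$ is occupied, each of its columns has at least two sites in $B(A_t)$, so $Q_j$ has at least four exposed sites. A cooperator in $Q_{j-1}$ is within distance two of column $2j$, which then has an exposed site. Likewise, a cooperator in $Q_{j+1}$ gives an exposed site in column $2j+1$. Lemma 1 applies with $\beta=4$.

On the honeycomb lattice, let the $Q_j$ be the parallel zigzag rows. Each site is within distance two of at least two sites of its own row and of each adjacent row. A row therefore has two exposed sites whenever it or an adjacent row is occupied. Lemma 1 applies with $\beta=2$. ∎

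### C. Spreading through finite windows

Infinite columns do not tell us where the cooperators are. To obtain a density we must use finite columns, and these may become entirely covered. We show that a long covered column spreads cooperation by another route.

**Lemma 2.** *Let $U$ be a finite connected set that contains a covered site at time $0$. For any process that is $\eta$-admissible on $U$, all of $U$ is covered at time $t$ with probability at least*

$$
\gamma(|U|,t)=e^{-(\Delta+1)|U|t}\,\Pr\big[\mathrm{Poisson}(t/2)\ge|U|\big].
$$

*Proof.* Let a clock of rate $(\Delta+1)|U|$ carry all deaths within distance one of $U$. Let a clock of rate $1/2$ produce a birth at an exposed site of $U$ whenever there is one. If the first clock is silent, covered sites of $U$ stay covered. By the crossing principle, each ring of the second clock then covers a new site, until all of $U$ is covered. ∎

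The next lemma replaces independence between regions. It is a dynamical analogue of Finner's inequality [15].

**Lemma 3.** *Let $U_1,\dots,U_\ell$ be finite sets, with each site in at most $q$ of the sets $B(U_i)$. Let $F_i$ be a set of configurations on $B(U_i)$. Fix an initial configuration and a time $t$. Suppose that every process $\eta$-admissible on $U_i$ with this start is in $F_i$ at time $t$ with probability at most $\varepsilon$. Then a process $\eta$-admissible on $\bigcup U_i$ is in all the $F_i$ at time $t$ with probability at most $\varepsilon^{\ell/q}$.*

*Proof.* Write $A^x$ for the configuration $A$ with site $x$ switched. Fix $\zeta>0$ and solve backward in time the finite Lipschitz system

$$
\partial_sV_i(s,A)+\sum_x\max_{w}\,w\,[V_i(s,A^x)-V_i(s,A)]=0,\qquad V_i(t,\cdot)=\mathbf 1_{F_i}+\zeta .
$$

Here $w$ ranges over the rates that admissibility on $U_i$ allows at $x$. The maximizing rates define an admissible process along which $V_i$ is a martingale. Hence $V_i\ge\zeta$ and $V_i(0,A_0)\le\varepsilon+\zeta$.

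Put $\Phi=\prod_iV_i^{1/q}$ and $y_{ix}=V_i(s,A^x)/V_i(s,A)$. For each $x$, at most $q$ of these ratios differ from one. The arithmetic–geometric mean inequality therefore gives

$$
\prod_iy_{ix}^{1/q}-1\le\frac1q\sum_i(y_{ix}-1).
$$

For any admissible rates $w_x$, the drift of $\Phi$ is thus at most

$$
\frac\Phi q\sum_i\frac1{V_i}\Big(\partial_sV_i+\sum_xw_x[V_i(s,A^x)-V_i(s,A)]\Big)\le0 .
$$

So $\Phi$ is a supermartingale, and the probability in question is at most $(\varepsilon+\zeta)^{\ell/q}$. Let $\zeta\to0$. ∎

A *window* is a lattice rectangle of $2m$ columns and $L$ rows, divided into $m$ double columns. It is *good* if at least $K$ of its double columns contain a covered site. Its *frame* is the $18m\times L$ rectangle obtained by extending it by $8m$ columns on each side.

**Lemma 4.** *For every $\Delta$ and $\varepsilon>0$ there are integers $K\le m$ and $L$, and numbers $\tau,\eta>0$, with the following property on all large periodic networks. Suppose a window is good at time $0$ and the process is $\eta$-admissible on its frame. Then, with probability at least $1-\varepsilon$, the window and its translates by $(\pm2m,y)$, for $y\in\{-1,0,1\}$, are all good at time $\tau$.*

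*Proof.* We first treat $\eta=0$. Remove the top and bottom rows of the frame. Take the $9m$ shortened double columns as blocks, numbered $-4m,\dots,5m-1$. It suffices to find, at time $\tau$, $K$ blocks containing a covered site in each of the ranges $[-m,0)$, $[0,m)$ and $[m,2m)$.

Let $\sigma$ be the first time at which a shortened column is entirely covered. Before $\sigma$, every shortened column within distance two of a cooperator has an exposed site. An occupied block thus has one in each column, and an empty block has one for each occupied neighbor. So Lemma 1 applies until $\sigma$ with $\beta=2$, and the resulting contact process has $\lambda=2>\lambda_c$.

By (C3), choose $K_1$ so that $K_1$ sites, each infected with probability $3/5$, start a surviving infection with probability at least $1-\varepsilon/6$.

*Step 1: occupying $K_1$ blocks.* A cooperator covers at most $\Delta+1$ sites. Since the window is good, at least $K/(\Delta+1)$ blocks in $[0,m)$ can be assigned distinct *sponsors*, each a cooperator within distance two of its block. If $K_1$ blocks in $[0,m)$ are already occupied, put $t_1=0$.

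Otherwise put $t_1=1$. At least $K/(\Delta+1)-K_1$ sponsored blocks are then empty, and no sponsor lies in any of them. Give each of these blocks three clocks of rate one. The first carries the death of its sponsor, the second carries any switch that empties the block, and the third produces a birth whenever the block has an exposed site.

With probability $e^{-2}(1-e^{-1})$, independently for each block, the third clock rings during $[0,1]$ and the other two do not. The block is then occupied at time $1$, unless $\sigma\le1$. Choose $K$ so large that this clock event occurs for at least $K_1$ blocks with probability at least $1-\varepsilon/6$.

*Step 2: spreading before $\sigma$.* Choose $\delta\in(0,1)$ with $3K\delta\le\varepsilon/6$, and put $\tau=3m/v+2$. Start $Z$ at time $t_1$ from $K_1$ occupied blocks in $[0,m)$, and run it until time $\tau-\delta$. The elapsed time lies in $[3m/v,\,3m/v+2]$.

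By (C4), both of the following hold with probability tending to one as $m\to\infty$, uniformly in the $K_1$ starting positions:

- Each of the single-site infections that survives forever stays inside $[-4m,5m)$ during this period, and its edges at the end enclose $[-m,2m)$.
- The process started from all sites has, at the end, at least $K$ infected sites in each of the three ranges.

Choose $m\ge K$ so that this probability is at least $1-\varepsilon/6$. Outside events of total probability $3\varepsilon/6$, either $\sigma\le\tau-\delta$, or each range has $K$ occupied blocks at time $\tau-\delta$. In the latter case select one cooperator from each of these $3K$ blocks. They all remain until time $\tau$, except with probability at most $\varepsilon/6$.

*Step 3: a covered column.* Suppose that $\sigma\le\tau-\delta$, and condition on the history up to $\sigma$. The $L-2$ inner rows of the frame are disjoint connected sets of $18m$ sites, and each now contains a covered site. Let

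$$
\gamma_0=\min_{\delta\le t\le\tau}\gamma(18m,t)>0,
$$

which does not depend on $L$. By Lemmas 2 and 3, the probability that no inner row is entirely covered at time $\tau$ is at most $(1-\gamma_0)^{(L-2)/\chi}$. Choose $L$ to make this at most $\varepsilon/6$. One covered row gives a covered site in every block.

The total error for $\eta=0$ is at most $5\varepsilon/6$. An $\eta$-admissible process can be coupled to a $0$-admissible one so that they differ before time $\tau$ with probability at most $18mL\tau\eta$. Choose $\eta$ to make this at most $\varepsilon/6$. ∎

### D. Persistence and the basal level

We join the windows by a block construction [16], using a contour estimate of the Peierls–Toom type [17].

**Lemma 5.** *Let $X_0,X_1,\dots$ be random subsets of the path $\{0,\dots,M-1\}$, where $M\ge2$ and $0\in X_0$. Say that $(i,t)$ fails if $i\in X_t$ but $X_{t+1}$ omits $i$ or a neighbor of $i$. Suppose that any $f$ prescribed pairs all fail with probability at most $10^{-9f}$. Then, with probability at least $0.99$, $|X_t|>M/2$ for all integers $t\in[2M,2^M]$.*

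*Proof.* Let $Y_0=\{0\}$. Obtain $Y_{t+1}$ from $Y_t$ by deleting the failing cells and then adding all neighbors of the remaining cells. Then $Y_t\subseteq X_t$.

A *hole* at time $t$ is a maximal interval of the complement of $Y_t$. For a hole $H$ at time $t\ge1$, let $e(H)\in\{0,1,2\}$ count its ends that are not ends of the path. Extending $H$ by one cell at each such end gives a maximal interval free of nonfailing cells of $Y_{t-1}$. This interval is tiled by failing cells and holes at time $t-1$, which we call the children of $H$. Different holes have disjoint sets of children.

If the conclusion is false, there is a first time $t\le2^M$ at which either $Y_t=\emptyset$, or $t\ge2M$ and $|Y_t|\le M/2$. The holes at that time and their descendants form an ordered forest. Let it contain $f$ failures and $h$ holes at positive times. Put $I=1$ if it contains the initial hole, and $I=0$ otherwise. Adding lengths gives

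$$
M-|Y_t|+\sum_He(H)=f+(M-1)I .
$$

Every hole other than the whole path has $e\ge1$, and $I=1$ implies $h\ge t$. There are four cases.

- If $Y_t=\emptyset$ and $I=0$, then $f\ge M+h-1$.
- If $Y_t=\emptyset$ and $I=1$, then $f\ge h\ge t$.
- If $Y_t\neq\emptyset$ and $I=0$, then $f\ge M/2+h$.
- If $Y_t\neq\emptyset$ and $I=1$, then $h\ge2M$ and $f\ge h-M/2\ge3h/4$.

In every case $f\ge1$ and $h\le2f$, so the forest has at most $4f$ nodes. Moreover, either $f\ge M/2$, or $Y_t=\emptyset$ and $t\le f$. For given $f$ there are therefore at most $16^f+f\le17^f$ choices of $(t,Y_t)$.

Label each node as a failure, as the initial hole, or by its value of $e$. There are at most $4^s$ ordered forests on $s$ nodes and five labels, hence at most $2\cdot20^{4f}$ labeled forests. The labels determine all lengths, from the leaves up. The pair $(t,Y_t)$ then determines all times and positions, from the roots down, and so prescribes the $f$ failures. The total probability is at most

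$$
\sum_{f\ge1}2\,(17\cdot20^4\cdot10^{-9})^f<0.01. \qquad ∎
$$

*Proof of Theorem 2.* Apply Lemma 4 with $\varepsilon=10^{-81\chi}$, and let $n$ be large. Suppose first that some window is good at time $0$, and put the origin at its corner.

We wind a helix of $M=\lfloor N/(8mL)\rfloor$ windows around the torus. Window $i$, for $0\le i<M$, has its corner at

$$
\big(2mi \bmod n,\ \lfloor4mLi/n\rfloor\big).
$$

Consecutive windows differ in height by at most one, and the total rise is at most $n/2$. The frames meeting a given column have indices in runs of at most nine, with period $n/(2m)$. The frames meeting a given row have indices in an interval of length $n/(4m)$. For large $n$, each site thus lies in at most nine frames, and within distance two of at most $9\chi$ frames.

Let $X_t$ be the set of windows that are good at time $t\tau$. Apply Lemmas 3 and 4, conditioning successively at these times. Any $f$ prescribed pairs all fail with probability at most $\varepsilon^{f/(9\chi)}=10^{-9f}$. By Lemma 5, with probability at least $0.99$ there are at least

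$$
\frac{MK}{18(\Delta+1)}\ge c_1N
$$

cooperators at each time $t\tau$ with $t$ an integer in $[2M,2^M]$. Here $c_1>0$ depends only on $\Delta$.

Between these times, each cooperator's death clock is silent with probability $e^{-\tau}$, independently. By the Chernoff bound, at least $c_1e^{-\tau}N/2$ cooperators persist through a given interval, except with probability $e^{-c_2N}$ for some $c_2>0$. A union bound, with $c$ small, gives (4) with probability $0.99-o(1)$ as $n\to\infty$. A bounded delay in the appearance of the first good window only changes the constants.

It remains to produce that window. Whenever a cooperator is present, apply Lemma 2 to a row of $2m$ sites through it. Some window is good one time unit later with probability at least $\gamma_1=\gamma(2m,1)$. This proves the statement for $\eta$-admissible processes.

For the noiseless rule, fix an integer $t_0$ with $(1-\gamma_1)^{t_0}<0.001$. Take as blocks $\lfloor n/2\rfloor$ consecutive periodic double columns, with an occupied one in the middle. While $|A_t|<n/\chi$, every column has a site outside $B(A_t)$. A column that meets $B(A_t)$ then has an exposed site. A column with a covered site has two, one on each arc from that site to a site outside $B(A_t)$.

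Lemma 1 therefore applies with $\beta=4$ until $|A_t|\ge n/\chi$. If that level is reached before time $t_0$, extinction by time $t_0$ has probability at most $(1-e^{-t_0})^{n/\chi}=o(1)$. The probability that $Z$ reaches an end of its interval by time $t_0$ is also $o(1)$. Hence

$$
\Pr[A_{t_0}\ne\emptyset]\ge0.684-o(1).
$$

The probability of surviving to time $t_0$ without producing a good window is at most $(1-\gamma_1)^{t_0}$. So (4) holds with probability at least $0.683\times0.99-o(1)$, which exceeds $2/3$ for large $n$. ∎

*Proof of Theorem 3.* Take $c,C_0,\eta$ from Theorem 2. If $T/(2\Delta k)<\ln(1/\eta)$, then $\theta/k<\ln(1/\eta)$. Thus $a\ge\eta/2$, and Eq. (3) gives the claim.

Otherwise Eqs. (1) and (2) show that exposed sites switch at rate at least $1/(1+\eta)\ge 1-\eta$, so the process is $\eta$-admissible. It leaves full defection at rate $Na$. For $N\ge C_1(1+\theta/k)$ with $C_1$ large, we have $1/(Na)\le e^{cN}/4$ and $C_0N\le e^{cN}/2$.

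From any start, a cooperator is therefore present at some time before $e^{cN}/2$ with probability at least $1/2$. Theorem 2 then gives $\mathbb E|A_t|\ge c^2N/2$ at $t=e^{cN}$. Starting from the stationary law yields $\rho\ge c^2/2$. ∎

### E. Limits of the mechanism

*Proof of Theorem 4.* (a) Let $T>0\ge S$, and suppose that all cooperators lie on one side of a bipartite network. Payoffs are nonpositive on that side and nonnegative on the other, so no player on the other side switches. Each cooperator has neighbors earning at least $T$, and so switches at rate one. Births occur only at exposed sites.

A single cooperator on the square lattice exposes eight sites, so the first event is its death with probability $1/9$. On the periodic lattice, in any unit of time, every cooperator revises exactly once and no defector revises with probability $e^{-N}$. This causes extinction, so the mean extinction time is at most $e^N$. On the line, the occupied sublattice is dominated by a contact process with $\lambda=1$, which dies out by (C1).

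If $T=0>S$, every defector is satisfied and the single cooperator is not.

(b) On the ring, a defector next to a cooperator has $u\ge T\ge\bar u$, so it switches at rate at most $a$. A cooperator next to a defector has $\bar u-u\ge(T-1)/2>\theta$, so it switches at rate at least $1/2$. The central player of the pattern CCCCC switches at rate exactly $a$.

Balancing the creation and destruction of CC pairs in the stationary state gives

$$
2a\Pr[\mathrm{CCCCC}]+\tfrac12\Pr[\mathrm{DCC}]\le2a\Pr[\mathrm{DC}]. \tag{7}
$$

Take any sequence with $k\to0$ and $N\to\infty$ along which the stationary laws converge locally to a law $\pi$ on $\mathbb Z$. The rates have finite range and converge, so $\pi$ is translation invariant and stationary for the limiting rates.

Since $a\to0$, Eq. (7) gives $\pi[\mathrm{DCC}]=0$, and translation invariance gives $\pi[\mathrm{CCD}]=0$. Almost surely, then, either everybody cooperates or no two cooperators are adjacent. The limiting dynamics preserves both classes.

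In the second class, cooperators die at rate one. Births occur at rate at most one and require a cooperating second neighbor. Each sublattice is thus dominated by a contact process with $\lambda=1$. By (C1), $\pi$ is a mixture of full cooperation and full defection, so $\pi[\mathrm{DC}]=0$.

Finally, Eq. (7) gives $\Pr[\mathrm{CCCCC}]\le\Pr[\mathrm{DC}]$ for every $k$. In the limit this excludes full cooperation, and so $\rho\to0$. ∎

## IV. Conclusions

The second-neighbor mechanism proposed in [8] is sufficient on the square lattice. It needs no noise, no switching at ties and no initial cluster, and it works for every positive temptation. The lower bounds use only two properties of the dynamics: exposed sites switch at rate close to one, and no site switches faster than rate one. They therefore hold whatever the cooperators and their immediate neighbors do within that bound, and after any addition of links that keeps degrees bounded.

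There is limited room for further improvement. For $S\le0$, the best general lower bound on the invasion probability lies between $2/3$ and $8/9$. The exponential order of the lifetime is optimal, and the condition $T>0$ cannot be dropped.

Independence of topology also has a limit. With $\theta=0$, Eq. (3) gives a basal level on both the ring and the square lattice. With $T=2$, $S=0$ and any $0<\theta\le1/4$, the large square lattice keeps a basal level as the noise vanishes, while the ring loses it.

The density constants in Theorems 2 and 3 come from a block construction, and we do not claim that they approach the simulated value of about $0.2$. A sharp density bound remains open, as does persistence on the scale-free networks of [8], which our lattice arguments do not cover.
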